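# Demonstration-Regularized Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process, $N$ expert demonstrations reduce the sample complexity of reinforcement learning from order $1/\varepsilon^2$ to order $1/(N\varepsilon^2)$ (Tiapkin et al., 2024). We ask how much of this gain survives against an opponent. For zero-sum Markov games with $S$ states, $A$ learner actions and $B$ opponent actions, we determine the minimax trade-off between demonstrations and self-play, up to logarithms and powers of the horizon. Demonstrations shrink the cost $SA/\varepsilon^2$ of the learner's actions, and about $\sqrt B/\varepsilon$ of them per state remove it. They leave the cost $SB/\varepsilon^2$ of the opponent's actions unchanged until imitation alone solves the problem. The characterization holds for all sample sizes with a generative model, and after a burn-in with online episodes. As a consequence, for learning both sides of an equilibrium or learning from general preferences, combining the two sources is no better in the worst case than using the better one alone.

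## 1 Introduction

Strong game-playing agents are often trained in two stages. A policy is first cloned from recorded human games, then improved by self-play or search with a penalty for leaving the clone (Vinyals et al., 2019; Jacob et al., 2022).

For a single agent, Tiapkin et al. (2024) justify this recipe. Behavior cloning reaches Kullback-Leibler error of order $1/N$. This permits a regularization weight $\lambda$ of order $N\varepsilon$, and the regularized problem can be solved in order $1/(\lambda\varepsilon)$ episodes. Fast rates are also known for KL-regularized zero-sum games (Nayak et al., 2025), so one might expect the rate $1/(N\varepsilon^2)$ to carry over. However, a best response to the learned policy need not resemble the demonstrations. We show that this obstacle affects every algorithm, and we identify the part of the gain that remains.

**Imitation learning in games.** In a matrix game, $O(\log B/\varepsilon^2)$ samples from a strategy reproduce its payoffs within $\varepsilon$ (Althöfer, 1994; Lipton & Young, 1994). In a Markov game, the opponent can also move play to states that were never demonstrated (Tang et al., 2024). Freihaut et al. (2025a,b) quantify this through concentrability coefficients, and Viano et al. (2026) treat function approximation. In these works the learner receives no reward feedback.

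**Self-play with demonstrations.** Without demonstrations, the sample complexity is of order $S(A+B)/\varepsilon^2$ for a fixed horizon (Bai et al., 2020; Li et al., 2022). To our knowledge, the trade-off between the two sources has not been determined before. Let $n=N/(CS)$, where $C$ is the coverage coefficient of Assumption 1. The table gives the number of samples needed to match the expert's worst-case value within $\varepsilon\le B^{-1/2}$. Logarithms and powers of the horizon are omitted.

| Demonstrations | Generative model | Online episodes |
|---|---|---|
| $n\ll B$ | $S(A+B)/\varepsilon^2$ | $S(A+B)/\varepsilon^2$ |
| $B\ll n\ll\sqrt B/\varepsilon$ | $S(B+AB^2/n^2)/\varepsilon^2$ | $S(B+AB/n)/\varepsilon^2$ |
| $\sqrt B/\varepsilon\ll n\ll1/\varepsilon^2$ | $SB/\varepsilon^2$ | $SB/\varepsilon^2$ |
| $n\gg1/\varepsilon^2$ | $0$ | $0$ |

In the first three rows, our online upper bound has an extra term $S^2AB/\varepsilon$, which is dominated when $\varepsilon\le1/(SA)$.

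**Demonstration-regularized self-play.** Estimating the expert in KL-divergence takes order $A$ demonstrations per state, whereas the gains above start at $B$. We therefore compete with a different strategy, which is close to the clone and has exactly the expert's payoff against every opponent action. Our algorithm searches a region around the clone that contains such a strategy. The opponent is left unrestricted.

Our contributions are the following.

- We prove that a strategy with the expert's payoffs lies within divergence $\widetilde O(B/n)$ of the clone, for any number of actions (Theorem 1).
- We give matching upper and lower bounds for matrix games (Theorems 2 and 3) and Markov games (Theorem 4). The upper bounds allow suboptimal experts. The lower bounds hold for exact equilibrium demonstrations.
- We show that the two sources do not reinforce each other when learning an equilibrium pair or a von Neumann winner (Corollaries 1 and 2).

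## 2 Setting

**Markov games.** A game has a state set of size $S$, an initial state $s_1$, a horizon $H$, and action sets $\mathcal A,\mathcal B$ of sizes $A,B$. At step $h$ in state $s$, the learner and the opponent simultaneously choose $a$ and $b$. The learner receives a random reward in $[0,1]$ with mean $r_h(s,a,b)$, and the next state has law $p_h(\cdot|s,a,b)$. Rewards and transitions are unknown.

**Policy & value functions.** For Markov policies $\pi$ of the learner and $\nu$ of the opponent, $V_h^{\pi,\nu}$ is the value and $d_h^{\pi,\nu}$ is the law of $s_h$. The worst-case value of $\pi$ is $V_h^{\pi,\dagger}=\min_\nu V_h^{\pi,\nu}$. It satisfies
$$V_h^{\pi,\dagger}(s)=\min_b\sum_a\pi_h(a|s)\big(r_h+p_hV_{h+1}^{\pi,\dagger}\big)(s,a,b),\qquad V^{\pi,\dagger}_{H+1}=0 .$$

**Demonstrations.** We observe $N$ independent reward-free trajectories of an unknown pair of Markov policies $(\pi^{\rm E},\nu^{\rm E})$.

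**Assumption 1.** For some $C\ge1$ and all $\nu,h,s$, we have $d_h^{\pi^{\rm E},\nu}(s)\le C\,d_h^{\pi^{\rm E},\nu^{\rm E}}(s)$.

This is a one-sided form of the all-policy deviation concentrability of Freihaut et al. (2025a,b). It holds with $C=1$ if the opponent does not affect transitions.

**Matrix games.** The basic case is an unknown matrix $M\in[0,1]^{A\times B}$. A strategy $x\in\Delta_{\mathcal A}$ guarantees $v(x)=\min_b(M^\top x)_b$. The demonstrations are i.i.d. actions $a_1,\dots,a_n\sim x^{\rm E}$. A *query* to $(a,b)$ returns a fresh variable in $[0,1]$ with mean $M(a,b)$.

Throughout, $c$ denotes positive universal constants whose value may change, and $1/0=\infty$. The notation $\widetilde O$ hides powers of logarithms of $S,A,B,H$ and the sample sizes.

## 3 Behavior cloning

In a matrix game, the clone is the empirical strategy $\frac1n\sum_ie_{a_i}$, where $e_a$ is a coordinate vector. We modify it by reweighting the demonstrations and adding extra mass:
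$$x(u,z)=\frac1n\sum_{i=1}^n(1+u_i)e_{a_i}+z,\qquad u\in\mathbb R^n,\quad z\in\mathbb R_+^A .$$
For $\delta\in(0,1)$, set $L=\log(4B(n+1)/\delta)$ and $\beta=c_0BL$, where $c_0$ is a large enough universal constant. Define the convex set
$$\mathcal K_\alpha=\big\{(u,z):\ x(u,z)\in\Delta_{\mathcal A},\ \ \|u\|_2^2\le\beta,\ \ z\ge0,\ \ \|z\|_1\le\alpha\big\}.$$

**Theorem 1.** *Fix $M$, $x^{\rm E}$ and an even $n\ge2$. With probability at least $1-\delta$, both statements below hold.*

1. *Some $(u,z)\in\mathcal K_{1\wedge(\beta/n)}$ satisfies $M^\top x(u,z)=M^\top x^{\rm E}$.*
2. *Some $(u,0)\in\mathcal K_0$ satisfies $\|M^\top x(u,0)-M^\top x^{\rm E}\|_\infty\le cL\sqrt B/n$.*

The second strategy uses only demonstrated actions. For $n\gg B$, its error is much smaller than the worst-case error $n^{-1/2}$ of the clone. Both strategies depend on unknown quantities, and we use only their existence. The proof is in Appendix B.

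**Remark 1.** Matching $B$ moments at divergence of order $B/n$ is the phenomenon behind empirical likelihood (Owen, 2001). Hayakawa et al. (2023) study when a mean lies in the convex hull of a sample, in terms of Tukey depth. Theorem 1 needs no depth or covariance condition. Its proof uses the offset symmetrization of Liang et al. (2015).

## 4 Demonstration-regularized self-play

Our rates are expressed through the following functions, with $\omega\in\{1,\frac12\}$:
$$\Phi_\omega(n,t)=1\wedge\left[\sqrt{\frac Bt}+\min\left\{\frac{\sqrt B}{n},\ \Big(1\wedge\frac Bn\Big)^{\omega}\sqrt{\frac At}\right\}\right],\qquad \Psi_\omega(n,t)=\frac1{\sqrt n}\wedge\Phi_\omega(n,t).$$

### 4.1 Matrix games

We let two no-regret learners play each other, following Freund & Schapire (1999). Queries are chosen separately from the strategies being optimized, as in Avner et al. (2012).

Given a budget of $t$ queries, let $K=\lfloor t/3\rfloor$, and discard one demonstration if $n$ is odd. Set $\alpha=1\wedge(\beta/n)$ if
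$$\Big(1\wedge\frac Bn\Big)\sqrt{\frac AK}\le1\wedge\frac{\sqrt B}n, \tag{1}$$
and $\alpha=0$ otherwise. Thus we search for new actions only when the budget makes this worthwhile. The regularizer has separate weights for the two ways of leaving the clone:
$$\mathcal R(u,z)=\frac12\sqrt{\frac K\beta}\,\|u\|_2^2+\sqrt{AK}\sum_a\Big(z_a\log\frac{Az_a}\alpha-z_a+\frac\alpha A\Big).$$

**Algorithm 1 (Demonstration-regularized self-play).** For $k=1,\dots,K$, do the following, where $R$ denotes the answer to the current query.

1. Let $(u_k,z_k)$ minimize $\mathcal R(u,z)+\sum_{j<k}(\langle\ell_j,u\rangle+\langle\ell'_j,z\rangle)$ over $\mathcal K_\alpha$. Set $x_k=x(u_k,z_k)$ and $y_k(b)\propto\exp\big(-\sum_{j<k}g_j(b)/\sqrt{BK}\big)$.
2. Query $(a_i,b)$ with $i$ uniform and $b\sim y_k$. Set $\ell_k=(1-R)e_i$.
3. Query $(a,b)$ with $a$ uniform and $b\sim y_k$. Set $\ell'_k=A(1-R)e_a$.
4. Query $(a,b)$ with $a\sim x_k$ and $b$ uniform. Set $g_k=BR\,e_b$.

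Output the strategy $\hat x=\frac1K\sum_kx_k$ and the lower estimate $\underline v=\min_b\frac1K\sum_kg_k(b)-c_1L\sqrt{B/K}$, clipped to $[0,1]$. Here $c_1$ is a large enough universal constant.

If $\alpha=0$, we omit $z$ and step 3. If $n=0$, we omit $u$ and step 2, and take $x=z$. If $K<B$ or $n=\alpha=0$, we return any strategy and $\underline v=0$.

**Theorem 2.** *With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$v(x^{\rm E})-cL^2\log(2A)\,\Phi_1(n,t)\ \le\ \underline v\ \le\ v(\hat x).$$
*The factor $\log(2A)$ is absent when $\alpha=0$.*

Returning the clone instead whenever $n^{-1/2}\le\Phi_1(n,t)$ gives error $\widetilde O(\Psi_1(n,t))$. This rate is optimal.

**Theorem 3.** *Let $A,B\ge3$ and let $n,t\ge0$ be real. There are a prior on $(M,x^{\rm E})$ and a fixed opponent strategy $y^{\rm E}$ with the following properties. The pair $(x^{\rm E},y^{\rm E})$ is always an equilibrium of value $1/2$. Under Bernoulli answers, every algorithm using at most $n$ demonstrations and $t$ queries satisfies*
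$$\mathbb P\big(v(x^{\rm E})-v(\hat x)\ge c\,\Psi_1(n,t)\big)\ge1/4 .$$

The proofs are in Appendices C and E. As an illustration, $\widetilde O(\sqrt B/\varepsilon)$ demonstrations together with $\widetilde O(B/\varepsilon^2)$ queries suffice however large $A$ is. Using one source alone takes order $1/\varepsilon^2$ demonstrations or $(A+B)/\varepsilon^2$ queries.

### 4.2 Markov games

We consider two forms of interaction. With a *generative model*, the algorithm adaptively requests $T$ rewards and transitions at tuples $(h,s,a,b)$ of its choice. In the *online* model, it plays $T$ episodes from $s_1$ and controls both players.

**Definition 1.** The minimax risks $\mathfrak R^{\rm gen}(N,T)$ and $\mathfrak R^{\rm on}(N,T)$ of the two models are
$$\inf\ \sup\ \mathbb E\big[V_1^{\pi^{\rm E},\dagger}(s_1)-V_1^{\hat\pi,\dagger}(s_1)\big].$$
The infimum is over algorithms returning a Markov policy $\hat\pi$. The supremum is over games of the given dimensions and experts satisfying Assumption 1 with the given $C$.

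**Theorem 4.** *Let $S,H\ge2$ and $A,B\ge3$. Set $\bar n=N/(CS)$ and $\bar t=T/S$. Then*
$$c\,\Psi_1(\bar n,\bar t)\le\mathfrak R^{\rm gen}(N,T)\le\widetilde O\big(H^{7/2}\,\Psi_1(\bar n,\bar t)\big),$$
$$c\,\Psi_{1/2}(\bar n,\bar t)\le\mathfrak R^{\rm on}(N,T)\le\widetilde O\Big(H^3\,\Psi_{1/2}(\bar n,\bar t)+\frac{H^5S^2AB}T\Big).$$
*The lower bounds hold even if $(\pi^{\rm E},\nu^{\rm E})$ is known to be a Nash equilibrium.*

The upper bounds run Algorithm 1 at each state, backward in time (Appendix D). Inverting the rates gives the table in Section 1. In its second row, the online cost is
$$\frac{CS^2AB}{N\varepsilon^2}+\frac{SB}{\varepsilon^2}.$$
The first term has the form found by Tiapkin et al. (2024). The second is the cost of the opponent, and it does not decrease with $N$.

When policies for both players are required, each player pays for the other's actions.

**Corollary 1.** *In the generative setting of Theorem 4, suppose that the experts form a Nash equilibrium and that Assumption 1 also holds with the players exchanged. Up to logarithms and powers of $H$, the minimax expected Nash gap $\max_\pi V_1^{\pi,\hat\nu}(s_1)-V_1^{\hat\pi,\dagger}(s_1)$ of an output pair $(\hat\pi,\hat\nu)$ is*
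$$\min\Big\{1,\ \sqrt{CS/N},\ \sqrt{S(A+B)/T}\Big\}.$$

## 5 Demonstrations and general preferences

For preferences generated by a reward function, Tiapkin et al. (2024, Corollary 3) need numbers of demonstrations and comparisons that both scale as $1/\varepsilon$. We show that this fails without a reward model.

Let $M(a,a')$ be the probability that response $a$ is preferred to $a'$, so that $M(a,a')+M(a',a)=1$. A comparison is then a query to $M$. The standard target is a *von Neumann winner*, a strategy with $v(x)=1/2$ (Dudík et al., 2015; Munos et al., 2024).

**Corollary 2.** *Let $A\ge18$. Given $n$ demonstrations from a von Neumann winner and $t$ adaptive comparisons, the minimax value of $\mathbb E[1/2-v(\hat x)]$ is, up to logarithms,*
$$\min\big\{1,\ n^{-1/2},\ \sqrt{A/t}\big\}.$$

In particular, with fewer than $c/\varepsilon^2$ demonstrations, order $A/\varepsilon^2$ comparisons remain necessary, just as with none. Both corollaries are proved in Appendix E.4.

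## 6 Conclusion

Against an opponent, demonstrations can replace the search through the learner's own actions. In the worst case they do not reduce the search through the opponent's replies, unless imitation already suffices.

Our bounds leave two gaps. The powers of $H$ do not match, and we do not know whether the online burn-in term can be removed. Function approximation and imperfect information are natural next cases.

# Appendix

## A Notation and standard inequalities

We write $\mathbb E_k$ for expectation given everything before round or episode $k$.

**(F1) Bernstein's inequality for martingales** (Freedman, 1975). If $X_k$ is adapted, $|X_k|\le b$ and $\mathbb E_kX_k^2\le\sigma^2$, then with probability at least $1-\delta$,
$$\Big|\sum_{k\le K}(X_k-\mathbb E_kX_k)\Big|\le c\big(\sigma\sqrt{K\log(2/\delta)}+b\log(2/\delta)\big).$$

**(F2) Follow the regularized leader** (Lattimore & Szepesvári, 2020, Chapter 28). Let $\mathcal R$ be a Legendre function with Bregman divergence $D$, and let $\mathcal K$ be a compact convex set meeting the interior of its domain. If $w_k$ minimizes $\mathcal R(w)+\sum_{j<k}\langle\ell_j,w\rangle$ on $\mathcal K$, then for every $w\in\mathcal K$,
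$$\sum_k\langle\ell_k,w_k-w\rangle\le\mathcal R(w)-\mathcal R(w_1)+\sum_k\sup_{w'}\big\{\langle\ell_k,w_k-w'\rangle-D(w',w_k)\big\}.$$
The supremum splits over blocks of coordinates when $\mathcal R$ does. A block $\frac\lambda2\|w\|_2^2$ contributes $\|\ell_k\|_2^2/(2\lambda)$. A negative-entropy block with weight $\lambda$ and nonnegative losses contributes at most $\sum_aw_k(a)\ell_k(a)^2/(2\lambda)$.

**(F3) Counts and empirical laws.** A binomial variable satisfies $X\ge\mathbb EX/2-\log(1/\delta)$ with probability at least $1-\delta$. The empirical law $\hat p$ of $m$ samples from a law $p$ on $S$ points satisfies $\mathbb P(\mathrm{KL}(\hat p\|p)>x)\le(m+1)^Se^{-mx}$ (Cover & Thomas, 2006, Chapter 11). Also, $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p)$.

## B Proof for behavior cloning

We first prove exact matching with the additional property $z\le x^{\rm E}$.

**Lemma 1.** *For any $n\ge1$, with probability at least $1-\delta$ there are $u\in[-1,1]^n$ and $0\le z\le x^{\rm E}$ such that $x(u,z)\in\Delta_{\mathcal A}$, $M^\top x(u,z)=M^\top x^{\rm E}$, and*
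$$\|u\|_2^2+2n\|z\|_1\le4+32(B+1)\log(3n)+16\log(1/\delta).$$

*Proof.* **Step 1. Duality.** Let $\mathcal F\subset\mathbb R^A$ be the span of the columns of $M$ and the constant vector $\mathbf 1$. On the compact box $u\in[-1,1]^n$, $0\le z\le x^{\rm E}$, define
$$\mathcal L(u,z;f)=\|u\|_2^2+2n\|z\|_1+n\langle f,x^{\rm E}-x(u,z)\rangle,\qquad f\in\mathcal F.$$
This function is continuous, convex in $(u,z)$ and affine in $f$. Sion's minimax theorem gives $\min_{u,z}\sup_f\mathcal L=\sup_f\min_{u,z}\mathcal L$.

Given $f$, let $g$ be $f$ clipped to $[-2,2]$. Choose $u_i=g(a_i)/2$ and $z(a)=x^{\rm E}(a)\mathbb 1\{f(a)>2\}$. Since $(1+g/2)(f-g)\ge0$, we have
$$u_i^2-(1+u_i)f(a_i)\le-g(a_i)-g(a_i)^2/4 .$$
Moreover, $2\|z\|_1+\langle f,x^{\rm E}-z\rangle=\langle f\wedge2,x^{\rm E}\rangle\le\langle g,x^{\rm E}\rangle$. Therefore
$$\min_{u,z}\sup_f\mathcal L\ \le\ \Xi:=\sup_g\sum_{i=1}^n\Big(\langle g,x^{\rm E}\rangle-g(a_i)-\frac{g(a_i)^2}4\Big),$$
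where $g$ ranges over the clipped elements of $\mathcal F$.

As $\Xi$ is finite, a minimizer must have $x^{\rm E}-x(u,z)$ orthogonal to $\mathcal F$. Hence the nonnegative vector $x(u,z)$ has mass one and the required payoffs, and $\|u\|_2^2+2n\|z\|_1\le\Xi$.

**Step 2. Symmetrization.** Let $a'_1,\dots,a'_n$ be an independent copy of the sample. Write $g_i=g(a_i)$, $g_i'=g(a'_i)$ and $\phi(s)=s+s^2/8$. The $i$-th summand of $\Xi$ is the expectation over $a_i'$ of
$$\phi(g_i')-\phi(g_i)-(g_i^2+g_i'^2)/8 .$$
Apply Jensen's inequality and swap each pair $a_i,a_i'$ at random. With independent uniform signs $\sigma_i$, this gives
$$\mathbb Ee^{\Xi/16}\le\mathbb E\sup_ge^{Z(g)/16},\qquad Z(g)=\sum_i\Big[\sigma_i\big(\phi(g_i')-\phi(g_i)\big)-\frac{g_i^2+g_i'^2}8\Big].$$

Condition on both samples. On $[-2,2]$ we have $|\phi(s)|\le\frac54|s|$. So for any fixed values $g_i,g_i'\in[-2,2]$, the bound $\cosh x\le e^{x^2/2}$ yields
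$$\mathbb E_\sigma e^{Z(g)/16}\le\exp\Big[\Big(\frac{25}{16^3}-\frac1{128}\Big)\sum_i(g_i^2+g_i'^2)\Big]\le1 .$$

**Step 3. Counting.** Round the $2n$ values of $g$ down to multiples of $1/n$. Since $Z$ is $2$-Lipschitz in each value, it changes by at most $4$. The rounded vector is determined by the inequalities $f(a)\ge j/n$, for $a$ in the two samples and $-2n<j\le2n$. These are at most $8n^2$ half-spaces in dimension at most $B+1$. They produce at most $\sum_{i\le B+1}\binom{8n^2}i\le(3n)^{2(B+1)}$ patterns.

Thus $\mathbb Ee^{\Xi/16}\le e^{1/4}(3n)^{2(B+1)}$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1 with confidence parameter $\delta/4$.

For part 2, split the sample into halves $I_1,I_2$ and apply Lemma 1 to each with parameter $\delta/4$. We obtain strategies
$$x_j=\frac2n\sum_{i\in I_j}(1+u_i)e_{a_i}+z_j,\qquad j=1,2,$$
with the expert's payoffs. Each $z_j\le x^{\rm E}$ depends only on its own half, and $\sum_{i\in I_j}u_i^2+n\|z_j\|_1\le cBL$.

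We estimate each $z_j$ from the other half. For $i\notin I_j$, set $w_i=z_j(a_i)/x^{\rm E}(a_i)\in[0,1]$, and let $\hat z_j=\frac2n\sum_{i\notin I_j}w_ie_{a_i}$. Let $f$ be $\mathbf 1$ or a column of $M$. Given the half $I_j$, the variables $w_if(a_i)$, $i\notin I_j$, are i.i.d. in $[0,1]$. Their mean is $\langle f,z_j\rangle$ and their second moment is at most $\|z_j\|_1\le cBL/n$. By (F1) and a union bound, outside a further event of probability $\delta/4$,
$$|\langle f,\hat z_j-z_j\rangle|\le\xi:=cL\sqrt B/n\qquad\text{for all such }f\text{ and }j .$$

If $\xi>1/2$, the clone itself proves the claim. Otherwise consider the nonnegative vector
$$\tilde x=\frac12\sum_j(x_j+\hat z_j-z_j)=x(u+w,0).$$
Its mass $\mu$ is within $\xi$ of one, and its payoffs are within $\xi$ of the expert's. So the strategy $\tilde x/\mu$ has payoffs within $2\xi$ of the expert's. It equals $x(u',0)$ for $u'=(u+w+(1-\mu)\mathbf 1)/\mu$. Finally,
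$$\|w\|_2^2\le\sum_iw_i=\frac n2\sum_j\|\hat z_j\|_1\le cBL+n\xi,\qquad n(1-\mu)^2\le n\xi\le cBL .$$
Since $\mu\ge1/2$, we get $\|u'\|_2^2\le\beta$ for $c_0$ large enough. ∎

## C Proof for matrix games

*Proof of Theorem 2.* If $K<B$ or $n=\alpha=0$, then $\Phi_1(n,t)\ge1/\sqrt3$ and the claim is trivial. In the other cases, discarding a demonstration and replacing $t$ by $K$ change $\Phi_1$ by at most a constant factor. Note also that (1) implies $K\ge A$.

Condition on demonstrations for which Theorem 1 holds. Let $(u^*,z^*)\in\mathcal K_\alpha$ be given by part 1 if $\alpha>0$, and by part 2 if $\alpha=0$. If $n=0$, take $z^*=x^{\rm E}$. The corresponding strategy $x^*$ satisfies
$$v(x^*)\ge v(x^{\rm E})-\mathbb 1\{\alpha=0\}\,cL\sqrt B/n. \tag{2}$$
Below we apply (F1) $O(B)$ times, with total failure probability at most $\delta$.

**Step 1. The learner's regret.** We have $\mathcal R\ge0$, $\|\ell_k\|_2\le1$, and $\mathcal R(u^*,z^*)\le\frac12\sqrt{\beta K}+\alpha(1+\log A)\sqrt{AK}$. Put $X_k=\sum_az_k(a)\ell'_k(a)^2$. By (F2),
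$$\sum_k\big(\langle\ell_k,u_k-u^*\rangle+\langle\ell_k',z_k-z^*\rangle\big)\le\sqrt{\beta K}+\alpha(1+\log A)\sqrt{AK}+\frac{\sum_kX_k}{2\sqrt{AK}} .$$
Here $0\le X_k\le\alpha A^2$ and $\mathbb E_kX_k\le\alpha A$. Since $K\ge A$ whenever $\alpha>0$, (F1) gives $\sum_kX_k\le cL\alpha AK$.

The $k$-th term on the left has conditional mean
$$\langle x_k-x^*,\mathbf 1-My_k\rangle=(x^*-x_k)^\top My_k .$$
Its first part is bounded by $2\sqrt\beta$. Its second part is bounded by $\alpha A$ and has conditional second moment at most $A\|z_k-z^*\|_2^2\le2\alpha^2A$. Applying (F1) to each part gives
$$\frac1K\sum_k(x^*-x_k)^\top My_k\le cL\sqrt{B/K}+c\alpha L\log(2A)\sqrt{A/K}. \tag{3}$$

**Step 2. The opponent's regret.** We have $\mathbb E_kg_k=M^\top x_k$. For any $y\in\Delta_{\mathcal B}$ fixed before round $k$, the variable $\langle y,g_k\rangle$ lies in $[0,B]$ and has conditional second moment at most $B$. Since $K\ge B$, (F1) gives
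$$\Big\|\frac1K\sum_kg_k-M^\top\hat x\Big\|_\infty\le c_1L\sqrt{B/K}, \tag{4}$$
and the same bound holds for $\big|\frac1K\sum_k\langle y_k,g_k-M^\top x_k\rangle\big|$.

As for $X_k$ above, $\sum_k\sum_by_k(b)g_k(b)^2\le cLBK$. By (F2) with entropy weight $\sqrt{BK}$, the regret of $(y_k)$ on the losses $(g_k)$ is at most $cL\sqrt{BK}$. Hence
$$\frac1K\sum_kx_k^\top My_k\le v(\hat x)+cL\sqrt{B/K}. \tag{5}$$

**Step 3. Conclusion.** Since $v(x^*)\le x^{*\top}My_k$ for every $k$, inequalities (2), (3) and (5) give
$$v(x^{\rm E})-v(\hat x)\le cL\sqrt{\frac BK}+\begin{cases}cL\sqrt B/n,&\alpha=0,\\ cL^2\log(2A)\,(1\wedge B/n)\sqrt{A/K},&\alpha>0.\end{cases}$$
By (4), $v(\hat x)-2c_1L\sqrt{B/K}\le\underline v\le v(\hat x)$. The difference $v(x^{\rm E})-\underline v$ is at most one, and rule (1) selects the smaller of the two rates. The claim follows. ∎

## D Upper bounds for Markov games

Set $\delta=1/(SH(N+T+2))$. The failure events in D.1 have total probability at most $3SH\delta$. They add at most $3H/(N+T+2)\le3H\Psi_\omega(\bar n,\bar t)$ to the risk, so we may ignore them.

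### D.1 Backward induction

Form $H$ disjoint blocks of $\lfloor N/H\rfloor$ demonstrations, and use block $h$ only at step $h$. Let $n_h(s)$ count the trajectories of that block with $s_h=s$. By (F3),
$$(N/H)\,d_h^{\pi^{\rm E},\nu^{\rm E}}(s)\le2\log(e/\delta)(1+n_h(s))\qquad\text{for all }h,s.$$
Assumption 1 then gives, simultaneously for all $\nu$ and $h$,
$$\sum_s\frac{d_h^{\pi^{\rm E},\nu}(s)}{1+n_h(s)}\le\Lambda:=\frac{2H\log(e/\delta)}{\bar n}. \tag{6}$$

Start from $\underline V_{H+1}=0$. For $h=H,\dots,1$ and each $s$, run Algorithm 1 with some budget $t_h(s)$ on the matrix
$$M_{h,s}(a,b)=(r_h+p_h\underline V_{h+1})(s,a,b)/H .$$
One observed reward and transition provides one query. Set $\hat\pi_h(s)=\hat x$ and $\underline V_h(s)=(H\underline v)\wedge(H-h+1)$.

The matrix $M_{h,s}$ is independent of block $h$. Given the step-$h$ states of that block, the actions demonstrated at $s$ are i.i.d. from $\pi^{\rm E}_h(s)$. So Theorem 2 applies. On its event, the truncation at $H-h+1$ is inactive, and its right inequality gives $\underline V_h\le V_h^{\hat\pi,\dagger}$ by induction. Its left inequality gives
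$$\underline V_h(s)\ge\min_b\sum_a\pi_h^{\rm E}(a|s)(r_h+p_h\underline V_{h+1})(s,a,b)-\zeta_h(s),$$
where $\zeta_h(s)=\widetilde O\big(H\Phi_1(n_h(s),t_h(s))\big)$. Let $\nu_h(s)$ attain this minimum. Unrolling along $(\pi^{\rm E},\nu)$ yields
$$V_1^{\pi^{\rm E},\dagger}(s_1)-V_1^{\hat\pi,\dagger}(s_1)\le V_1^{\pi^{\rm E},\nu}(s_1)-\underline V_1(s_1)\le\sum_{h,s}d_h^{\pi^{\rm E},\nu}(s)\zeta_h(s). \tag{7}$$

**Cloning alone.** Let $\hat\pi_h(s)$ instead be the empirical strategy of block $h$, chosen arbitrarily at unvisited states. Take $\underline V=V^{\hat\pi,\dagger}$ in the argument above. Hoeffding's inequality over the $B$ columns gives (7) with $\zeta_h(s)=\widetilde O(H/\sqrt{1+n_h(s)})$. By (6) and Jensen's inequality, the risk is $\widetilde O(H^{5/2}\bar n^{-1/2})$.

We use this policy when $\bar n^{-1/2}\le\Phi_\omega(\bar n,\bar t)$. It therefore remains to prove the upper bounds with $\Phi_\omega$ in place of $\Psi_\omega$. Since the risk is at most $H$, we may assume $\Phi_\omega(\bar n,\bar t)<1$. For integer $n\ge0$, we will use
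$$\Phi_1(n,t)\le\sqrt{\frac Bt}+\min\left\{\frac{2\sqrt B}{1+n},\ \Big(1\wedge\frac{2B}{1+n}\Big)\sqrt{\frac At}\right\}. \tag{8}$$

### D.2 Generative model

If $T<SH$, then $\Phi_1(\bar n,\bar t)\ge H^{-1/2}$ and the bound is trivial. Otherwise take $t_h(s)=t:=\lfloor T/(SH)\rfloor\ge\bar t/(2H)$. By (6) and (8), the right side of (7) is at most
$$\widetilde O(H^2)\Big[\sqrt{B/t}+\min\big\{2\sqrt B\Lambda,\ (1\wedge2B\Lambda)\sqrt{A/t}\big\}\Big]=\widetilde O\big(H^{7/2}\Phi_1(\bar n,\bar t)\big).\qquad∎$$

### D.3 Online episodes

We need to reach states often enough. The next lemma uses optimism with inverse-count rewards, in the spirit of Ménard et al. (2021).

**Lemma 2.** *Fix $h$ and $T'\ge1$. Let $\gamma=cS\log(2SABHT')$ with $c$ large enough, and let $t_0=\gamma ABH^2$. There is a rule for playing steps $1,\dots,h-1$ of $T'$ episodes, using only the transitions seen at those steps, whose visit counts $\tau(s)$ at step $h$ satisfy*
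$$\mathbb E\Gamma\le\frac{cS\log(2T')}{T'},\qquad\text{where}\quad\Gamma=\max_{\pi,\nu}\sum_s\frac{d_h^{\pi,\nu}(s)}{t_0+\tau(s)} .$$

*Proof.* Before episode $k$, let $\tau^k(s)$ be the count at step $h$. For $j<h$, let $m_j^k(s,a,b)$ and $\hat p_j^k$ be the counts and empirical kernels at step $j$. Call a transition model $p'$ *plausible* if
$$\Big\|\sqrt{p'_j}-\sqrt{\hat p_j^k}\Big\|_2^2\le\frac\gamma{1+m^k_j}$$
at every $j<h$ and $(s,a,b)$. By (F3) and a union bound, the true model is always plausible on an event $\mathcal E$ of probability at least $1-1/T'$.

Put $\varphi_k(s)=t_0/(t_0+\tau^k(s))$. Choose a plausible model $p'$ and a pair of policies that jointly maximize the expectation of $\varphi_k(s_h)$, and play that pair. Let $W_j\in[0,1]$ be its values in the model $p'$. Since $\varphi_k$ is nonincreasing in $k$, we have $t_0\Gamma\le W_1(s_1)$ on $\mathcal E$. On the same event, the triangle inequality gives
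$$p_j'W_{j+1}\le\Big(\sqrt{p_jW_{j+1}}+\big\|\sqrt{p'_j}-\sqrt{p_j}\big\|_2\Big)^2\le\Big(1+\frac1H\Big)p_jW_{j+1}+\frac{8H\gamma}{1+m_j^k}.$$
Unrolling this recursion,
$$t_0\Gamma\,\mathbb 1_{\mathcal E}\le e\,\mathbb E_k\Big[\varphi_k(s_h)+\sum_{j<h}\frac{8H\gamma}{1+m_j^k(s_j,a_j,b_j)}\Big].$$

Take expectations and sum over $k$. Grouping the terms by state, or by state and actions, produces harmonic sums, so
$$T't_0\,\mathbb E[\Gamma\mathbb 1_{\mathcal E}]\le e\,(St_0+8H^2\gamma SAB)(1+\log T').$$
The choice of $t_0$ and the bound $\Gamma\le1$ complete the proof. ∎

We now prove the online upper bound, which is trivial if $T<H$. Devote $T'=\lfloor T/H\rfloor$ fresh episodes to each step $h$, in backward order, and reach that step using Lemma 2. Each visit to $s$ supplies one query to $M_{h,s}$.

At each state, run Algorithm 1 with successive budgets $1,2,4,\dots$ and keep the last completed run. Its budget is $t_h(s)\ge\tau(s)/4$. Unvisited states get $\underline v=0$. The rule of Lemma 2 ignores the query answers, so Theorem 2 applies conditionally on the visits.

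Write $d=d_h^{\pi^{\rm E},\nu}$. The states with $\tau(s)<t_0$ have $d$-mass at most $2t_0\Gamma$. At the other states, $1/\tau(s)\le2/(t_0+\tau(s))$. By (6), (8) and Cauchy–Schwarz,
$$\sum_sd(s)\Phi_1(n_h(s),t_h(s))\le c\Big[t_0\Gamma+\sqrt{B\Gamma}+\min\big\{\sqrt B\Lambda,\ \sqrt{(1\wedge B\Lambda)A\Gamma}\big\}\Big].$$
The right side is increasing and concave in $\Gamma$, and $\mathbb E\Gamma=\widetilde O(H/\bar t)$. Taking expectations in (7) gives the risk bound $\widetilde O\big(H^3\Phi_{1/2}(\bar n,\bar t)+H^5S^2AB/T\big)$. ∎

## E Proof of lower bounds

We construct matrices with entries in $[-\frac12,\frac12]$, value zero, and query answers in $\{\pm1\}$. The map $R\mapsto(1+R)/2$ converts them to the required form and halves all losses.

Two sign variables with means $\mu,\mu'\in[-\frac12,\frac12]$ have KL-divergence at most $\frac43(\mu-\mu')^2$. By Pinsker's and Jensen's inequalities, for any laws $P_0,P_\theta$ and events $E_\theta$,
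$$\operatorname{avg}_\theta\mathrm{KL}(P_0\|P_\theta)\le\tfrac1{128}\quad\Longrightarrow\quad\operatorname{avg}_\theta|P_\theta(E_\theta)-P_0(E_\theta)|\le\tfrac1{16}. \tag{9}$$

For Theorem 3 we may assume $n\ge1$, because $\Psi_1(n,t)=\Psi_1(1,t)$ for $n<1$. Then $\Psi_1\le\psi_{\rm opp}+\psi_{\rm own}$, where
$$\psi_{\rm opp}=\frac1{\sqrt n}\wedge\sqrt{\frac Bt},\qquad\psi_{\rm own}=\frac{n\wedge B}n\left(\frac1{\sqrt{n\wedge B}}\wedge\sqrt{\frac At}\right).$$
It suffices to construct a prior for each term. If $A\le B$, then $\psi_{\rm own}\le\psi_{\rm opp}$, so the second prior is needed only when $A>B$.

### E.1 The opponent's actions

In this family, the expert's mixing probabilities are dictated by a reply that is never demonstrated.

Let $\Delta=\psi_{\rm opp}/100$ and $J=\lfloor(B-1)/2\rfloor$, so that $2J\ge B/2$. There are two rows $a\in\{\pm1\}$, and any further rows are copies of $+1$. There are $2J$ columns $(\sigma,j)\in\{\pm1\}\times[J]$. The remaining columns, of which there is at least one, are zero. Draw $\theta=(\sigma^*,j^*)$ uniformly and set
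$$M_\theta(a,(\sigma,j))=\sigma a/4+\Delta-2\Delta\,\mathbb 1\{(\sigma,j)=\theta\}. \tag{10}$$
The expert plays a sign with mean $4\sigma^*\Delta$, which earns at least zero against every column. Let $y^{\rm E}$ play a zero column. This pair is an equilibrium of value zero.

Let $m(x)$ be the mean sign under $x$. If $\sigma^*m(x)\le0$, then column $\theta$ shows that $v(x)\le-\Delta$. For each $x$, this condition holds for at least half of the values of $\theta$.

Let $P_\theta$ be the law of the observations and the output. Let $P_0$ be this law when the indicator in (10) is removed and the expert has mean zero. At most $t$ queries are shared among the $2J$ columns, so the chain rule gives
$$\operatorname{avg}_\theta\mathrm{KL}(P_0\|P_\theta)\le\frac43\Big(16\Delta^2n+4\Delta^2\frac t{2J}\Big)\le\frac1{128}.$$
By (9), the loss is at least $\Delta$ with probability at least $7/16$.

### E.2 The learner's actions

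In this family, the expert uses several rare actions, and the opponent can punish the omission of any of them. Rare events of probability about $1/n$ also drive the imitation lower bound of Rajaraman et al. (2020).

**Construction.** Assume $A>B$. Let $G$ be the largest power of two not exceeding $n\wedge\frac{B-1}2$, and put
$$J=\Big\lfloor\frac{A-1}G\Big\rfloor,\qquad q=\frac1{16n},\qquad\Delta=\frac1{100}\Big(\frac1{\sqrt G}\wedge\sqrt{\frac At}\Big).$$
Then $G\ge(n\wedge B)/6$, $J\ge2$ and $GJ\ge A/3$. Let $W\in\{\pm1\}^{G\times G}$ be a Hadamard matrix.

There are $G$ groups of $J$ rows, indexed by $(i,l)\in[G]\times[J]$, and a default row $0$. The columns are $(\sigma,j)\in\{\pm1\}\times[G]$. Unused rows copy row $0$, and unused columns copy a fixed column. Draw $\theta\in[J]^G$ uniformly and set
$$M_\theta(0,(\sigma,j))=-\frac\sigma4q(W\mathbf 1)_j,\qquad M_\theta((i,l),(\sigma,j))=\frac\sigma4\big(W_{ji}-q(W\mathbf 1)_j\big)-\Delta\,\mathbb 1\{l\ne\theta_i\}.$$
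The entries lie in $[-\frac12,\frac12]$ because $qG\le1/16$.

The expert puts mass $q$ on each row $(i,\theta_i)$ and the rest on row $0$. It earns exactly zero against every column. The uniform strategy $y^{\rm E}$ on the $2G$ columns holds every row to at most zero. So the pair is an equilibrium of value zero.

**The loss.** For a strategy $x$, let $m_i$ be the mass of group $i$. Every vector $y$ satisfies $\|Wy\|_\infty\ge\|y\|_2\ge\|y\|_1/\sqrt G$. Hence
$$-v(x)=\frac14\|W(m-q\mathbf 1)\|_\infty+\Delta\sum_i\big(m_i-x(i,\theta_i)\big)\ge\Delta\sum_i\big(|m_i-q|+m_i-x(i,\theta_i)\big).$$
Call group $i$ *found* if $x(i,\theta_i)>m_i/2$. Each group that is not found contributes at least $\Delta q/2$.

**The number of groups found.** The expected number of groups that appear in the demonstrations is at most $Gnq=G/16$. At most $G/16$ groups receive more than $16t/G$ queries.

Fix $i$. Condition on the other coordinates of $\theta$ and on demonstrations that avoid group $i$. Then $\theta_i$ is still uniform. Abort the algorithm if it tries to exceed $16t/G$ queries to group $i$. Let $P_l$ be the law of this run when $\theta_i=l$, and let $P_0$ be its law when every row of the group has the penalty $\Delta$. Then
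$$\operatorname{avg}_l\mathrm{KL}(P_0\|P_l)\le\frac43\Delta^2\frac{16t}{GJ}\le\frac{64\Delta^2t}A\le\frac1{128}.$$
The events that the run finishes with $\hat x(i,l)>m_i/2$ are disjoint for different $l$. By (9), the run finishes and finds group $i$ with probability at most $1/J+1/16\le9/16$.

Altogether, the expected number of groups found is at most $11G/16$. By Markov's inequality, at least $G/16$ groups are not found with probability at least $4/15$. On that event, the loss is at least $Gq\Delta/32\ge c\,\psi_{\rm own}$. This proves Theorem 3. ∎

### E.3 Markov games

Fix $\rho\in(0,1]$, with $\rho=1$ in the generative model. At step 2 there are a sink with reward $1/2$ and $S-1$ game states. Each game state carries an independent matrix game from the prior of Theorem 3, with parameters
$$n'=64\rho\bar n,\qquad t'=64\rho\bar t .$$
All other rewards are zero, and play moves to the sink after step 2.

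At step 1, one action of the opponent *enters*. It leads to a uniform game state with probability $\rho$, and to the sink otherwise. If $C\ge2$, the opponent's other actions lead to the sink and $\nu^{\rm E}$ enters with probability $1/C$. If $C<2$, every action enters. At the game states, the experts play $(x^{\rm E},y^{\rm E})$.

Assumption 1 holds, and the experts form an equilibrium of value $1/2$. Entering is always a best response, so the loss is
$$\frac\rho{S-1}\sum_s\big(\tfrac12-v_s(\hat\pi_2(s))\big),$$
where $v_s$ refers to the matrix at $s$. Every summand is nonnegative.

Each game state receives at most $4\rho\bar n$ demonstrations in expectation. Together, the game states receive at most $\rho T$ queries in expectation. So at least half of them receive at most $4\rho\bar t$ queries in expectation. At such a state $s$, the probability of exceeding $n'$ demonstrations or $t'$ queries is at most $1/8$.

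We obtain an algorithm for the matrix at $s$ by simulating the rest of the game and aborting if either limit would be exceeded. By Theorem 3, the summand at $s$ is at least $c\Psi_1(n',t')$ with probability at least $1/8$. The risk is therefore at least
$$c\,\rho\,\Psi_1(\rho\bar n,\rho\bar t).$$

Taking $\rho=1$ proves the generative lower bound. It also proves the online bound when $\bar n\le B$, since then $\Psi_{1/2}=\Psi_1$. If $\bar n>B$, the choices $\rho=1$ and $\rho=B/\bar n$ give the two online lower bounds
$$c\min\Big\{\frac1{\sqrt{\bar n}},\sqrt{\frac B{\bar t}}\Big\}\qquad\text{and}\qquad c\min\Big\{\frac{\sqrt B}{\bar n},\sqrt{\frac{AB}{\bar n\bar t}}\Big\}.$$
Their sum is at least $c\Psi_{1/2}(\bar n,\bar t)$. This completes the proof of Theorem 4. ∎

### E.4 Proofs of the corollaries

*Proof of Corollary 1.* For equilibrium experts, the Nash gap is the sum of the two players' nonnegative losses. For the upper bound, apply Theorem 4 to each player with half of the budget.

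For the lower bound, apply E.3 with the player who has fewer actions as the learner, and use $\Psi_1(n,t)\ge\min\{1,n^{-1/2},\sqrt{B/t}\}$. The learner does not affect transitions in E.3, so the second coverage condition also holds. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 2 with $B=A$, together with Hoeffding's inequality for the clone.

For the lower bound, we make the game of E.1 skew-symmetric. Take $B=A$, the same $\Delta$, and $J=\lfloor(A-2)/2\rfloor\ge8$. The responses are the two signs, the $2J$ challengers $(\sigma,j)$, and possibly one copy of $+1$. Signs tie with signs, and challengers tie with challengers. A sign earns (10) against a challenger, and skew-symmetry defines the remaining entries.

The expert of E.1 guarantees zero, so it is a von Neumann winner. Each query whose law depends on $\theta$ involves exactly one challenger, and $2J\ge A/2$. So the KL bound of E.1 still holds.

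Let $m(x)$ be the mass of the positive signs minus the mass of the negative sign. Suppose the opponent plays $\theta$ with probability $1/2$ and a uniform sign otherwise. This shows that
$$2v(x)\le\sigma^*m(x)/4-\Delta+2\Delta\,x(\theta).$$
For each $x$, at least $J-3$ values of $\theta$ satisfy both $\sigma^*m(x)\le0$ and $x(\theta)\le1/4$. For these values, $v(x)\le-\Delta/4$. By (9), this loss occurs with probability at least $\frac{J-3}{2J}-\frac1{16}\ge\frac14$. ∎
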